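\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Limits of Uniform Dominance in Flexible Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Achim and Ozbek (2025) price an experiment by the expected cost of its noise and show that uniform noise, with one width for each state, is without loss of optimality. To obtain existence they bound the noise by a constant $b$. We determine how far the number of widths can be reduced and how much depends on the bound. We assume additive noise, a continuously weighted squared-error loss, and a prior with a nonzero absolutely continuous part and a finite moment of order above two. Relative to costless full information, every experiment with at most $k$ noise distributions has regret at least
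\[
(1-o(1))\,\frac{K}{k^2}\left(\frac1{12}+\frac{1}{4\sinh^2\frac{\log b}{2k}}\right)
\]
as $k,b\to\infty$ at any relative rate, where $K$ is an explicit constant. The bound is attained if the cost of noise of size $x$ is $o(1/\log^2x)$. In that case the optimal regret is asymptotic to $K/\log^2 b$, and $k$ noise distributions are asymptotically optimal if and only if $k/\log b\to\infty$.
\end{abstract}

\section{Introduction}

Models of flexible learning let a decision-maker choose among a very large set of experiments, and they are most useful when this choice reduces to a few parameters. \citet{AO} propose a model with such a reduction. The decision-maker selects a symmetric, unimodal noise distribution in each state and pays the expectation of a cost that falls with the size of the noise. Their Uniform Dominance Principle says that she can restrict herself to uniform noise. They also give a two-state example in which unbounded noise prevents an optimum from existing, and they therefore impose a bound $b$ on the noise.

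These results leave two questions open. The first concerns the extent of the reduction. Uniform dominance leaves one noise level for each state, so with a continuum of states the object of choice is still a function. One would like to strengthen the principle so that one level, or a few, serve all states at little loss. The second concerns the bound. One would like $b$ to be a technical device whose value ceases to matter for the solution once it is large.

We answer both questions for estimation problems with additive noise and a weighted squared-error loss. The prior may be any distribution with a nonzero absolutely continuous part and a finite moment of order above two. Let $R(k,b)$ be the lowest regret, relative to costless full information, over experiments that use at most $k$ noise distributions bounded by $b$. Our main result is the lower bound on $R(k,b)$ displayed in the abstract. It holds for every noise cost, and a construction matches it when the cost is $o(1/\log^2x)$. For such costs, squared error and a uniform prior on $[0,1]$, the optimal regret is asymptotic to $1/\log^2b$. With a normal prior of variance $v$, it is asymptotic to $6\sqrt3\,\pi v/\log^2b$.

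Neither improvement is therefore available in these problems. Any fixed number of noise levels has regret larger than the optimum by a factor of order $\log^2b$. About $\log b$ levels come within half a percent of the optimum in the limit, and only $k/\log b\to\infty$ closes the gap. Nor does the solution settle down as $b$ grows. In every nearly optimal uniform experiment, the noise levels are spread over all orders of magnitude up to $b$.

The reason is that the size of the noise is itself informative. By giving different states very different noise levels, the decision-maker can read the state from the order of magnitude of the signal while paying almost nothing. The difficulty is to show that no other experiment does better. The schedule of noise levels can be discontinuous or non-monotone, the decision rule can be biased, and the Cram\'er--Rao inequality does not apply to uniform noise. We use an exact integral identity instead. It implies that, whatever the decision rule, raising the logarithm of the noise level by one unit adds at most one unit of accuracy, summed over all states.

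\subsection*{Related Literature}

The closest work is \citet{AO}, whose model we use and whose mixture argument we repeat in Lemma \ref{lm:uniform}. Like \citet{DMR} and \citet{PST}, and unlike \citet{Sims}, they attach costs to experiments. Their Example 1 shows that differences in noise levels can reveal a binary state at vanishing cost, and it is the starting point for our construction. They do not bound the value of the problem or the number of noise levels needed. Inference from a type-dependent choice of noise also appears in the signaling model of \citet{ER}.

The constant $K$ comes from quantization theory. The best noiseless $k$-level quantizer has squared error asymptotic to $K/(12k^2)$; see \citet{PD}, and \citet{BW} and \citet{GL} for general distributions. Our formula reduces to this one when $k$ is small relative to $\log b$. Our construction uses the companding method of \citet{Bennett}, with the treatment of tails and singular parts that is customary in that literature. The same cube-root rule arises in efficient coding, where it is derived for smooth encoders from a Fisher information approximation \citep{WSL}.

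After taking logarithms, our problem resembles sending one real number through one use of a peak-limited channel with exponential noise. Exact solutions of such zero-delay problems are known mainly when source and channel are matched \citep{GRV,AVRR}. For energy-limited Gaussian channels, \citet{Burnashev} obtains the exponent of the error and \citet{ST} optimize quantizer-based schemes. In our setting, the standard comparison of rate and capacity is not sharp: for the uniform prior it gives the constant $e/(2\pi)\approx0.43$ in place of $1$. We know of no earlier lower bound that gives the exact constant over all encoders for this channel, with or without a limit on the number of levels.

\section{Model}

A decision-maker chooses an action $a$ from a closed interval $\mathcal A\subseteq\mathbb R$. Her utility $u(\theta,a)$ depends on a state $\theta\in\mathcal A$ with prior $F$. \citet{AO} take $\mathcal A$ to be compact. We also allow it to be unbounded, in order to cover normal priors. All sets and functions are Borel measurable, and $|S|$ denotes the Lebesgue measure of a set $S$.

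\subsection{Experiments}

An experiment $P=\{P_\theta\}$ generates the signal $s=\theta+x$, where $x$ is drawn from $P_\theta$. Each $P_\theta$ has an even density that is nonincreasing on $(0,\infty)$.\footnote{This class contains both the strictly unimodal and the uniform experiments of \citet{AO}. They also allow non-additive signals, which we do not consider. They require the noise to be bounded strictly below $b$, and our construction satisfies this.} Let $\mathcal E^b$ be the set of experiments in which every $P_\theta$ is supported in $[-b,b]$. Let $\mathcal E^{b,k}$ consist of those in which $P_\theta$ takes at most $k$ different values. Thus $k=1$ gives the state-invariant experiments, and we set $\mathcal E^{b,\infty}=\mathcal E^b$.

Write $H_\delta$ for the uniform distribution on $[-\delta,\delta]$. An experiment is \emph{uniform} if $P_\theta=H_{\delta(\theta)}$ for some \emph{noise levels} $\delta(\theta)>0$.

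\subsection{Costs of information}

We take as given the cost representation of \citet{AO},
\[
C_F(P)=\iint c(x)\,dP_\theta(x)\,dF(\theta).
\]

\begin{assumption}\label{ass:cost}
The noise cost $c$ is continuous, even, strictly decreasing on $\mathbb R_+$, and tends to zero at infinity.
\end{assumption}

For bounded costs the last requirement is a normalization, since adding a constant to $c$ does not affect the ranking of experiments.

\subsection{Benefits and regret}

We label actions so that $a=\theta$ is best in state $\theta$, and write $\ell(\theta,a)=u(\theta,\theta)-u(\theta,a)$ for the loss.

\begin{assumption}\label{ass:problem}\leavevmode
\begin{enumerate}[$(i)$]
\item Weighted squared error: $\ell(\theta,a)=\kappa(\theta,a)(a-\theta)^2$, where $\kappa$ is continuous and $0<\underline\kappa\le\kappa\le\bar\kappa<\infty$.
\item Prior: $\int|\theta|^p\,dF<\infty$ for some $p>2$, and the absolutely continuous part of $F$ is nonzero, with density $f$.
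\end{enumerate}
\end{assumption}

If $\mathcal A$ is compact, part $(i)$ holds for any twice continuously differentiable utility that is uniquely maximized at $a=\theta$, with $u_a(\theta,\theta)=0$ and $u_{aa}(\theta,\theta)<0$. Part $(ii)$ permits atoms. Define
\[
g(\theta)=\kappa(\theta,\theta)f(\theta),\qquad
K=\Bigl(\int g^{1/3}d\theta\Bigr)^3,\qquad
d\nu=(g/K)^{1/3}d\theta,
\]
with $g=0$ outside $\mathcal A$. H\"older's inequality and the moment condition give $K<\infty$. The probability measure $\nu$ is absolutely continuous with respect to $F$.

The \emph{regret} of an experiment is the full-information payoff minus its net benefit:
\[
R_F(P)=\inf_{\psi:\mathbb R\to\mathcal A}\iint\bigl[\ell(\theta,\psi(\theta+x))+c(x)\bigr]\,dP_\theta(x)\,dF(\theta).
\]
We study $R(k,b)=\inf_{P\in\mathcal E^{b,k}}R_F(P)$. None of our results requires this infimum to be attained. We first record that uniform dominance respects a limit on the number of noise distributions.

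\begin{lemma}\label{lm:uniform}
$R(k,b)$ equals the infimum of $R_F$ over the uniform experiments in $\mathcal E^{b,k}$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\section{The Value of Optimal Experiments}

We first bound the regret of every experiment from below. We then show that the bound is attained and deduce how many noise levels are needed. Finally, we describe the noise levels of nearly optimal experiments. The following informal calculation shows where our formula comes from.

\begin{example}\label{ex:ladder}
Let $\theta$ be uniform on $[0,1]$ and let the loss be squared error. Cut $[0,1]$ into $k$ equal cells and give cell $j$ the noise level $e^{jt}$, where $t=(\log b)/k$. Ignore the cost and the shift of the signal by $\theta$. In cell $j$ we then have $\log|s|=jt-E$, with $E$ standard exponential. Rounding $(\log|s|)/t$ upward gives $j-\lfloor E/t\rfloor$, and the geometric variable $\lfloor E/t\rfloor$ has variance $1/(4\sinh^2(t/2))$. The unknown position within the cell adds $1/12$. After correcting for the mean, the squared error is
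\[
\frac1{k^2}\left(\frac1{12}+\frac1{4\sinh^2(t/2)}\right).
\]
\end{example}

Accordingly, set $h(0)=0$ and define
\[
h(t)=\left(\frac1{12}+\frac1{4\sinh^2(t/2)}\right)^{-1/2},\qquad
N(k,L)=k\,h(L/k),\qquad N(\infty,L)=L.
\]
Differentiation gives
\[
h'(t)=\frac{3\sqrt3\cosh(t/2)}{(3+\sinh^2(t/2))^{3/2}},\qquad
h''(t)=-\frac{3\sqrt3\sinh^3(t/2)}{(3+\sinh^2(t/2))^{5/2}}.
\]
So $h$ is increasing and strictly concave, with $h'(0)=1$ and $h\le\sqrt{12}$. It follows that $N$ is nondecreasing in both arguments and that
\begin{equation}\label{eq:N}
h(1)\min\{k,L\}\le N(k,L)\le\min\{\sqrt{12}\,k,L\},\qquad
N(k,\lambda L)\le\lambda N(k,L)\quad(\lambda\ge1).
\end{equation}
Throughout, ``$k,b\to\infty$'' means $\min\{k,b\}\to\infty$, with $k=\infty$ allowed.

\subsection{A Lower Bound}

\begin{theorem}[Lower Bound]\label{thm:lower}
Under Assumptions \ref{ass:cost} and \ref{ass:problem}, as $k,b\to\infty$,
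\[
R(k,b)\ \ge\ c(b)+(1-o(1))\,\frac{K}{N(k,\log b)^2}.
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The proof rests on two inequalities. Call the reciprocal of the root mean squared error in a state the \emph{accuracy} in that state. The first inequality limits total accuracy, even when every state receives the noise level that suits it best. We state it for one interval of actions at a time.

\begin{lemma}[Accuracy Budget]\label{lm:budget}
Let $W$ be a bounded open interval and $\pi$ the projection onto its closure. Let $\varepsilon,\rho,d,L>0$, and let every point of $Q\subseteq W$ be at distance at least $\rho$ from the endpoints of $W$. For any $\psi:\mathbb R\to\mathbb R$, put
\[
D(\theta,\delta)=\varepsilon^2+\int\bigl(\pi(\psi(s))-\theta\bigr)^2dH_\delta(s).
\]
Then
\[
\int_Q\ \sup_{d\le\delta\le de^L}D(\theta,\delta)^{-1/2}\,d\theta\ \le\
\int_{d\le|s|\le de^L}\mathbf 1\{\psi(s)\in W\}\,\frac{ds}{2|s|}
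+\frac{|W|}{\rho}+2\arsinh\frac{|W|}{\varepsilon}.
\]
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Summed over disjoint intervals $W$, the first term on the right is at most $L$. The other two terms will be of lower order. The second inequality says how well a single noise level can use its share $t$ of this budget.

\begin{lemma}\label{lm:cell}
Let $S\subset\mathbb R$ be bounded with $|S|>0$, and let $r(\theta)=\sqrt{(\theta-m)^2+\sigma^2}$, where $m\in\mathbb R$ and $\sigma>0$. If $t=\int_S d\theta/r$, then
\[
\int_S r^2\,d\theta\ \ge\ \frac{|S|^3}{h(t)^2}.
\]
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Since $h$ is concave, the budget is best divided equally among the $k$ levels. This gives the following bound, which does not involve costs and applies to any set of states.

\begin{proposition}\label{prop:main}
Under Assumption \ref{ass:problem}, for every $\eta\in(0,1)$ there is $n\ge1$ with the following property. Let $k,L,d\ge n$, with $k=\infty$ allowed. Let $S\subseteq\mathcal A$, and let $\delta:S\to[d,de^L]$ take at most $k$ values. Then every decision rule $\psi$ satisfies
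\begin{equation}\label{eq:prop}
\int_S\int\ell(\theta,\psi(\theta+x))\,dH_{\delta(\theta)}(x)\,dF(\theta)\ \ge\ K\,\frac{\nu(S)^3-\eta}{N(k,L)^2}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

Theorem \ref{thm:lower} follows because small noise levels are expensive, so an experiment with low regret can use them only with small probability.

\subsection{Attaining the Bound}

\begin{theorem}[Exact Regret]\label{thm:exact}
Suppose that Assumptions \ref{ass:cost} and \ref{ass:problem} hold and that
\begin{equation}\label{eq:tail}
c(x)\log^2x\to0\quad\text{as }x\to\infty.
\end{equation}
Then, as $k,b\to\infty$,
\[
R(k,b)=(1+o(1))\,\frac{K}{N(k,\log b)^2}.
\]
In particular, $R(\infty,b)\sim K/\log^2b$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Condition \eqref{eq:tail} holds for every cost with polynomial or faster decay. It cannot be weakened, since by Theorem \ref{thm:lower} it is necessary for $R(\infty,b)\sim K/\log^2b$. Within this class the leading term does not depend on the cost at all. Multiplying $c$ by a million leaves it unchanged, whereas squaring $b$ divides the optimal regret by four.

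The theorem also extends the nonexistence example of \citet{AO} to every problem that it covers. Without a bound on the noise, the infimum of regret is zero, and it is not attained because $c>0$.

\begin{corollary}\label{cor:levels}
Under the hypotheses of Theorem \ref{thm:exact}, the following hold as $b\to\infty$.
\begin{enumerate}[$(i)$]
\item For fixed finite $k$, the ratio $R(k,b)/R(\infty,b)$ is of order $\log^2b$.
\item If $(\log b)/k\to t\in(0,\infty)$, the ratio tends to $t^2/h(t)^2>1$.
\item The ratio tends to one if and only if $k/\log b\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $R$ is finite and nonincreasing in both arguments. For a large fixed $k'\ge k$, Theorem \ref{thm:lower} and \eqref{eq:N} give $R(k,b)\ge R(k',b)\ge K/(24k'^2)$ for all large $b$. With Theorem \ref{thm:exact}, this proves $(i)$. Part $(ii)$ and sufficiency in $(iii)$ follow from Theorem \ref{thm:exact}, since $h$ is strictly concave with $h'(0)=1$. If $k\le(\log b)/t$ along a subsequence, monotonicity and $(ii)$ keep the ratio away from one.
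\end{proof}

For small $t$ we have $t^2/h(t)^2=1+t^4/240+O(t^6)$. In the limit, $\log b$ levels raise regret by about $0.4$ percent, and a quarter as many raise it by about $64$ percent. These conclusions apply to any $k$ admissible noise distributions, uniform or not.

One might expect a fine schedule of noise levels to be best for any loss function. The next calculation indicates that the quadratic form of the loss matters here.

\begin{example}
In Example \ref{ex:ladder}, the error multiplied by $\log b$ is, up to sign and a shift, $t(\lfloor E/t\rfloor+U)$, where $U$ is an independent uniform variable on $[0,1]$. As $t\to0$ this converges to $E$, whose mean absolute deviation from the median is $\log2$. For $e^t=5/2$, the mean absolute deviation from the median is $\frac34\log\frac52$. This is smaller, because $(5/2)^3<2^4$. Under absolute error, the same calculation thus favors a coarse schedule over a fine one. We do not determine the optimal regret for that loss.
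\end{example}

\subsection{Characterization}

The experiment constructed for Theorem \ref{thm:exact} spreads its noise levels geometrically. Our last result shows that every nearly optimal uniform experiment does so.

\begin{theorem}\label{thm:char}
Under the hypotheses of Theorem \ref{thm:exact}, let $H^b\in\mathcal E^b$ be uniform experiments with noise levels $\delta_b(\theta)$, and suppose that $R_F(H^b)/R(\infty,b)\to1$ as $b\to\infty$. Then, for every $z\in(0,1)$,
\[
\nu\{\theta:\delta_b(\theta)\le b^z\}\to z.
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

In other words, $\log\delta_b/\log b$ becomes uniformly distributed on $[0,1]$ under $\nu$. For a uniform prior and squared error, $\nu$ is the prior itself, and the median noise level is $b^{1/2+o(1)}$. Theorem 2 of \citet{AO} distinguishes states that satisfy a first-order condition from states at the corner $\delta(\theta)=b$. Theorem \ref{thm:char} shows that the corner states have vanishing $\nu$-measure, and yet the bound sets the scale of the noise in the interior states. In these problems, $b$ is a substantive parameter of the learning technology.

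\appendix
\section{Proofs}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lm:uniform}}}]
Fix $P\in\mathcal E^{b,k}$ and a decision rule $\psi$. Let
\[
\Lambda(\theta,\delta)=\int[\ell(\theta,\psi(\theta+x))+c(x)]\,dH_\delta(x)\in[0,\infty].
\]
Decomposing the density of $P_\theta$ into its level sets gives Khinchine's representation $P_\theta=\int H_\delta\,d\mu_\theta(\delta)$, with $\mu_\theta$ a probability measure on $(0,b]$.

If $k<\infty$, consider each set $S$ of states that share a noise distribution, with mixing measure $\mu$. By Tonelli's theorem, its contribution to loss plus cost is the $\mu$-average of $\int_S\Lambda(\theta,\delta)\,dF$. Some $\delta$ does no worse than this average, and we assign it to all of $S$.

If $k=\infty$, note that $\Lambda(\theta,\cdot)$ is left-continuous by monotone convergence. Its infimum over $(0,b]$ is therefore its infimum over the rationals in $(0,b]$. Enumerate these, and let $\delta(\theta)$ be the first that comes within $\varepsilon$ of the infimum. This choice is measurable and raises loss plus cost by at most $\varepsilon$, which is arbitrary.
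\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lm:budget}}}]
We begin with an identity. If $D(\theta)=(\theta-m)^2+\sigma^2$ with $\sigma>0$, then for every $a\in\mathbb R$,
\begin{equation}\label{eq:identity}
\int_{\mathbb R}\frac{\bigl[D(\theta)-(a-\theta)^2\bigr]_+}{2D(\theta)^{3/2}}\,d\theta=1.
\end{equation}
By symmetry we may assume $a\ge m$ and write $a=m+\sigma\tan(\chi/2)$ with $\chi\in[0,\pi)$. The substitution $\theta=m+\sigma\tan\varphi$ turns the integral into
\[
\int_{-\pi/2}^{\pi/2}\frac{[\cos(\varphi-\chi)]_+}{1+\cos\chi}\,d\varphi
=\int_{\chi-\pi/2}^{\pi/2}\frac{\cos(\varphi-\chi)}{1+\cos\chi}\,d\varphi=1.
\]

Now write $D_\tau(\theta)=D(\theta,de^\tau)$ for $\tau\in[0,L]$, and let $a_\pm(\tau)$ be the projection of $\psi(\pm de^\tau)$ onto $\overline W$. We have $D_\tau(\theta)=(\theta-m_\tau)^2+\sigma_\tau^2$, where $m_\tau\in\overline W$ is the mean of the projected action and $\sigma_\tau^2$ is its variance plus $\varepsilon^2$. For each $\theta$, the map $\tau\mapsto D_\tau(\theta)$ is Lipschitz, and almost everywhere
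\[
\partial_\tau D_\tau=\varepsilon^2+\frac12\sum_\pm(a_\pm-\theta)^2-D_\tau.
\]

Fix $\theta\in Q$ and let $\Phi_\tau(\theta)=\max\{D_\tau(\theta)^{-1/2},1/\rho\}$, which is also Lipschitz in $\tau$. Its derivative is zero almost everywhere on $\{D_\tau\ge\rho^2\}$, and it is $-\partial_\tau D_\tau/(2D_\tau^{3/2})$ almost everywhere on $\{D_\tau<\rho^2\}$. On the latter set, if $\psi(\pm de^\tau)\notin W$, then $a_\pm$ is an endpoint of $W$ and $(a_\pm-\theta)^2\ge\rho^2>D_\tau$. Hence, for almost every $\tau$,
\[
\partial_\tau\Phi_\tau(\theta)\le\frac12\sum_\pm\mathbf 1\{\psi(\pm de^\tau)\in W\}\,
\frac{\bigl[D_\tau(\theta)-(a_\pm(\tau)-\theta)^2\bigr]_+}{2D_\tau(\theta)^{3/2}}.
\]
The right side is nonnegative, so its integral over $[0,L]$ bounds $\sup_\tau\Phi_\tau-\Phi_0$. Integrating over $Q$ and using Tonelli's theorem and \eqref{eq:identity}, we obtain
\[
\int_Q\sup_\tau\Phi_\tau\,d\theta\le\int_Q\Phi_0\,d\theta+\frac12\sum_\pm\int_0^L\mathbf 1\{\psi(\pm de^\tau)\in W\}\,d\tau.
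\]
The last term is the integral over $s$ in the statement. Finally,
\[
\Phi_0(\theta)\le\frac1\rho+\frac1{\sqrt{(\theta-m_0)^2+\varepsilon^2}},
\]
and the integral of this bound over $W$ is at most $|W|/\rho+2\arsinh(|W|/\varepsilon)$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lm:cell}}}]
Translate so that $m=0$, and put $\lambda=|S|$. For $v\in[0,\lambda/2]$, let $y(v)$ be the smallest $y\ge0$ with $|S\cap[-y,y]|=2v$. Then
\[
\int_S\phi(|\theta|)\,d\theta=2\int_0^{\lambda/2}\phi(y(v))\,dv
\]
for every $\phi\ge0$. Moreover, $y(0)=0$ and $y(v')-y(v)\ge v'-v$ whenever $v'\ge v$. Therefore
\[
z(v)=\sigma^2+(y(v)-v)(y(v)+v)
\]
is positive and nondecreasing, and $r(y(v))^2=v^2+z(v)$. Let $\sigma_0^2$ be the mean of $z$ on $[0,\lambda/2]$. By convexity,
\[
\frac1{\sqrt{v^2+z(v)}}\ge\frac1{\sqrt{v^2+\sigma_0^2}}-\frac{z(v)-\sigma_0^2}{2(v^2+\sigma_0^2)^{3/2}}.
\]
The last fraction is the product of a nondecreasing function with mean zero and a decreasing function. Its integral is nonpositive by Chebyshev's integral inequality. Thus $t\ge2\arsinh(\lambda/(2\sigma_0))$, that is, $\sigma_0\ge\lambda/(2\sinh(t/2))$. It follows that
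\[
\int_Sr^2\,d\theta=\frac{\lambda^3}{12}+\lambda\sigma_0^2\ge\frac{\lambda^3}{h(t)^2}.\qedhere
\]
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Proposition \ref{prop:main}}}]
Put $\xi=\eta/14$ and $N=N(k,L)$. All error terms below are uniform in $k,L,d\ge n$ and in $S,\delta,\psi$ as $n\to\infty$.

\begin{enumerate}[$(i)$]
\item \emph{Localize the loss.} By Lusin's theorem there is a compact $Q\subseteq\mathcal A$ with $\nu(Q)\ge1-\xi$ on which $f$ is continuous and positive. Choose $w_0>0$ such that $\kappa(\theta,a)\ge(1-\xi)\kappa(\theta,\theta)$ whenever $\theta\in Q$ and $|a-\theta|\le w_0$. Cut the line into open intervals of length $w$. Let $W_1,\dots,W_q$ be those that meet $Q$, let $\pi_j$ be the projection onto $\overline W_j$, and put $g_j=(1-\xi)\inf_{Q\cap W_j}g>0$.

Take $w$ so small that $\bar\kappa w^2\le\underline\kappa w_0^2$ and $g_j\ge(1-\xi)^2g$ on each $Q\cap W_j$. Then
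\begin{equation}\label{eq:local}
f(\theta)\ell(\theta,a)\ge g_j(\pi_j(a)-\theta)^2\qquad(\theta\in Q\cap W_j,\ a\in\mathcal A).
\end{equation}
For $|a-\theta|\le w_0$, this holds because $|\pi_j(a)-\theta|\le|a-\theta|$. Otherwise the left side is at least $f(\theta)\underline\kappa w_0^2\ge g_jw^2$.

Let $Q_j$ consist of the points of $Q\cap W_j$ at distance at least $\rho$ from the endpoints of $W_j$. Choose $\rho>0$ so that $\sum_j\nu(Q_j)\ge1-2\xi$. None of these choices depends on $n$.

\item \emph{Center the signals.} Take $n\ge\max_Q|\theta|/\xi$ and put $\tilde\delta=(1-\xi)\delta$. For $\theta\in S\cap Q$, the support of the signal contains $[-\tilde\delta(\theta),\tilde\delta(\theta)]$. The signal distribution is therefore at least $(1-\xi)H_{\tilde\delta(\theta)}$ as a measure. Let $D_j$ be the function of Lemma \ref{lm:budget} for $W_j$ and $\varepsilon=L^{-2}$. Define
\[
r(\theta)=D_j(\theta,\tilde\delta(\theta))^{1/2}\ \text{ on }S\cap Q_j,\qquad
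X=\sum_jg_j\int_{S\cap Q_j}r^2\,d\theta.
\]
By \eqref{eq:local}, the left side of \eqref{eq:prop} is at least $(1-\xi)X-O(L^{-4})$, and $L^{-4}=o(N^{-2})$. Also $(1-\xi)(y-4\xi)_+^3\ge y^3-13\xi$ for $y\in[0,1]$. It is thus enough to prove
\begin{equation}\label{eq:goal}
N^2X\ge K(\nu(S)-4\xi)_+^3-o(1).
\end{equation}
We may assume $X\le K/N^2$, since otherwise this is immediate.

\item \emph{Discard inaccurate states.} Let $S_j=\{\theta\in S\cap Q_j:r(\theta)^2<\rho^2/2\}$. By Markov's inequality, $\sum_j|(S\cap Q_j)\setminus S_j|=O(N^{-2})$. Since $g_j^{1/3}\ge(1-\xi)g^{1/3}$ on $Q_j$, for large $n$ we have
\begin{equation}\label{eq:mass}
\Gamma:=\sum_jg_j^{1/3}|S_j|\ge K^{1/3}(\nu(S)-4\xi)_+.
\end{equation}
If $\Gamma=0$, then \eqref{eq:goal} follows. Assume $\Gamma>0$.

\item \emph{Apply the budget.} The values of $\tilde\delta$ lie in $[(1-\xi)d,(1-\xi)de^L]$, and the intervals $W_j$ are disjoint. Summing Lemma \ref{lm:budget} over $j$ gives
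\begin{equation}\label{eq:total}
\sum_j\int_{S_j}\frac{d\theta}{r}\le L':=L+q\Bigl(\frac w\rho+2\arsinh(wL^2)\Bigr)=(1+o(1))L.
\end{equation}
H\"older's inequality yields $\Gamma\le X^{1/3}(L')^{2/3}$. With \eqref{eq:mass}, this proves \eqref{eq:goal} when $k=\infty$.

\item \emph{Count the levels.} Let $k<\infty$. For $\theta\in S_j$, Markov's inequality gives
\[
H_{\tilde\delta(\theta)}\{s:\psi(s)\notin W_j\}\le r(\theta)^2/\rho^2<1/2.
\]
Because the $W_j$ are disjoint, no value of $\delta$ occurs in two different sets $S_j$. Up to a null set, $\bigcup_jS_j$ is therefore the union of at most $k$ level sets $I_i$ of $\delta$, each of positive measure and each contained in a single $S_{j(i)}$.

On $I_i$, the function $r$ has the form required by Lemma \ref{lm:cell}. Put $t_i=\int_{I_i}d\theta/r$. That lemma and H\"older's inequality give
\[
X\ge\sum_i\frac{g_{j(i)}|I_i|^3}{h(t_i)^2}\ge\frac{\Gamma^3}{\bigl(\sum_ih(t_i)\bigr)^2}.
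\]
Since $h$ is increasing and concave with $h(0)=0$, \eqref{eq:total} and \eqref{eq:N} imply
\[
\sum_ih(t_i)\le k\,h(L'/k)\le(L'/L)N.
\]
With \eqref{eq:mass}, this proves \eqref{eq:goal}.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:lower}}}]
Fix $\eta\in(0,1)$ and take $n$ from Proposition \ref{prop:main}. Put $L=\log b$ and $N=N(k,L)$. Let $k$ and $b$ be so large that $k,L\ge n$ and $c(b)\le c(n)/2$. By Lemma \ref{lm:uniform}, it suffices to consider a uniform experiment in $\mathcal E^{b,k}$ and a decision rule. We may assume that their loss plus cost is at most $c(b)+K/N^2$.

Let $S=\{\theta:\delta(\theta)\ge n\}$. The cost is at least $c(b)+\frac12c(n)F(S^c)$, so $F(S^c)\le2K/(c(n)N^2)$. Since $\nu$ is absolutely continuous with respect to $F$, we have $\nu(S)^3\ge1-\eta$ once $N$ is large, uniformly over such experiments. Proposition \ref{prop:main} with $d=n$ shows that the expected loss is at least $(1-2\eta)K/N^2$. The cost is at least $c(b)$, and $\eta$ is arbitrary.
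\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:exact}}}]
Only the upper bound remains. Put $L=\log b$. It suffices to treat sequences with $k$ finite, since $R(\infty,b)\le R(\lceil L^2\rceil,b)$ and $N(\lceil L^2\rceil,L)\sim L$.

Fix $\eta\in(0,1)$, $\alpha\in(0,(p-2)/2)$ and $\zeta\in(2/(p-2),1/\alpha)$. Let $\gamma$ be a continuous probability density on $\mathbb R$ with $\gamma(\theta)\ge\beta(1+|\theta|)^{-1-\alpha}$ for some $\beta>0$, and let $G$ be its distribution function. We choose $\gamma$ in the last step.

\begin{enumerate}[$(i)$]
\item \emph{Define the experiment.} Put
\[
t=\frac{(1-\eta)L}{k},\qquad M=k\,h(t),\qquad A=M^\zeta,\qquad
\delta_j=b^\eta e^{(j-1)t}\quad(j\in\mathbb Z).
\]
By \eqref{eq:N}, $(1-\eta)N(k,L)\le M\le L$, so $M\to\infty$. Give state $\theta$ the noise level $\delta_{j(\theta)}$, where $j(\theta)=\lceil kG(\theta)\rceil\in\{1,\dots,k\}$. These levels lie in $[b^\eta,b)$.

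For $s\ne0$, let $J(s)$ be the integer with $\delta_{J-1}<|s|\le\delta_J$, and put
\[
Y(s)=\frac{J(s)-\frac12+\mu}{k},\qquad\mu=\frac1{e^t-1}.
\]
Let $\psi(s)$ be the action $a\in\mathcal A\cap[-A,A]$ for which $G(a)$ is nearest to $Y(s)$.

\item \emph{Remove negligible terms.} The cost is at most $c(0)b^{-\eta/2}+c(b^{\eta/2})$, which is $o(M^{-2})$ by \eqref{eq:tail}. States with $|\theta|>A$ contribute a loss of at most
\[
4\bar\kappa\int_{|\theta|>A}\theta^2\,dF=O(A^{2-p})=o(M^{-2}).
\]
For $|\theta|\le A$, the loss is at most $4\bar\kappa A^2$, and the signal distribution is within $Ab^{-\eta}$ of $H_{\delta_{j(\theta)}}$ in total variation. Since $A\le L^\zeta$, replacing the former by the latter changes the expected loss by $o(M^{-2})$.

We may therefore take $|s|=\delta_{j(\theta)}e^{-E}$, with $E$ standard exponential and independent of $\theta$. The event $\{|\theta|\le A,\ E>\log^2M\}$ contributes at most $4\bar\kappa A^2e^{-\log^2M}=o(M^{-2})$. It remains to bound the loss on $B=\{|\theta|\le A,\ E\le\log^2M\}$.

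\item \emph{Compute the error.} We have $J=j(\theta)-\lfloor E/t\rfloor$, and $\lfloor E/t\rfloor$ has mean $\mu$ and variance $1/(4\sinh^2(t/2))$. Let $\omega(\theta)=\lceil kG(\theta)\rceil-kG(\theta)-\frac12\in[-\frac12,\frac12]$. Then
\[
Z:=Y-G(\theta)=\frac{\omega(\theta)+\mu-\lfloor E/t\rfloor}{k}.
\]
Using $\mu\le1/t$ and $h(t)\le\min\{t,\sqrt{12}\}$, we find
\begin{equation}\label{eq:Z}
M|Z|\le3+E,\qquad
M^2\,\mathbb E[Z^2\mid\theta]=1+h(t)^2\Bigl(\omega(\theta)^2-\frac1{12}\Bigr)\le3.
\end{equation}

\item \emph{Take the limit.} On $B$, the definition of $\psi$ gives $|G(\psi)-G(\theta)|\le|Z|$. Within distance $1+|\theta|$ of $\theta$, the density $\gamma$ is at least $\gamma_\theta:=\beta(2+2|\theta|)^{-1-\alpha}$. Since $\zeta\alpha<1$, for large $M$ we have $|Z|<(1+|\theta|)\gamma_\theta$ throughout $B$. Hence $|\psi-\theta|\le|Z|/\gamma_\theta$ on $B$, and
\[
M^2\ell(\theta,\psi)\mathbf 1_B\le\bar\kappa(3+E)^2/\gamma_\theta^2.
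\]
This bound is integrable because $2+2\alpha<p$. For fixed $(\theta,E)$ we have $\psi\to\theta$, so the mean value theorem gives
\[
M^2\ell(\theta,\psi)\mathbf 1_B\le\kappa(\theta,\theta)M^2Z^2/\gamma(\theta)^2+o(1).
\]
Apply dominated convergence to the positive part of the difference between the two main terms. With \eqref{eq:Z}, this yields
\[
M^2R(k,b)\le\int\frac{\kappa(\theta,\theta)}{\gamma(\theta)^2}\Bigl[1+h(t)^2\Bigl(\omega(\theta)^2-\frac1{12}\Bigr)\Bigr]dF(\theta)+o(1).
\]
Now $\omega^2-\frac1{12}$ is a bounded periodic function of $kG(\theta)$ with mean zero. After the change of variable $y=G(\theta)$, the Riemann--Lebesgue lemma for periodic functions shows that its integral against the integrable function $g/\gamma^2$ tends to zero. Since $h$ is bounded,
\begin{equation}\label{eq:bennett}
\limsup M^2R(k,b)\le\int\frac{g}{\gamma^2}\,d\theta+3\bar\kappa\int\frac{dF_s}{\gamma^2},
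\end{equation}
where $F_s$ is the singular part of $F$.

\item \emph{Choose the density.} Let $\gamma_0(\theta)=\eta(1+|\theta|)^{-1-\alpha}$. Consider the function that equals $+\infty$ on a Lebesgue-null set carrying $F_s$ and $g^{1/3}+\gamma_0$ elsewhere. By the Vitali--Carath\'eodory theorem, it has a lower semicontinuous majorant $\gamma_\infty$ whose integral exceeds its own by at most $\eta$. Thus $\int\gamma_\infty\le K^{1/3}+O(\eta)$.

Take continuous functions $\gamma_i\ge\gamma_0$ that increase to $\gamma_\infty$. Since $\gamma_0^{-2}$ is $F$-integrable, dominated convergence gives
\[
\lim_i\int g/\gamma_i^2\,d\theta\le K^{1/3},\qquad\lim_i\int\gamma_i^{-2}\,dF_s=0.
\]
Apply \eqref{eq:bennett} with $\gamma=\gamma_i/\int\gamma_i$ and let $i\to\infty$. We obtain
\[
\limsup N(k,L)^2R(k,b)\le(1-\eta)^{-2}\bigl(K^{1/3}+O(\eta)\bigr)^2K^{1/3}.
\]
Letting $\eta\to0$ completes the proof.\qedhere
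\end{enumerate}
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:char}}}]
Pass to a subsequence along which $\nu\{\delta_b\le b^z\}$ converges to some $y$. Fix $\eta\in(0,1)$ and take $n$ from Proposition \ref{prop:main}. Since $F\{\delta_b<n\}\le R_F(H^b)/c(n)\to0$, we also have $\nu\{\delta_b<n\}\to0$.

Apply the proposition with $k=\infty$ twice. For the set $\{n\le\delta_b\le b^z\}$, take $d=n$ and $L=z\log b$. For the set $\{\delta_b>b^z\}$, take $d=b^z$ and $L=(1-z)\log b$. Both bounds hold for every decision rule, so their sum is at most $R_F(H^b)\sim K/\log^2b$. Letting $b\to\infty$ and then $\eta\to0$ gives
\[
1\ge z\Bigl(\frac yz\Bigr)^3+(1-z)\Bigl(\frac{1-y}{1-z}\Bigr)^3.
\]
The cube is strictly convex on $\mathbb R_+$, so the right side exceeds one unless $y=z$.
\end{proof}

\end{document}
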